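\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mcl}{\mathcal}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title[A cascade of phase transitions in the Potts spin glass]{Geometric Breaking of Permutation Invariance and a Cascade of Phase Transitions in the Potts Spin Glass}
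\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With a self-overlap correction, the mean-field Potts spin glass keeps its invariance under permutations of the $D$ colors \cite{chen,issa}. Without the correction, the invariance can fail \cite{mourrat}.

We determine how it fails, for centered Gaussian couplings and no external field. Our estimates hold for every $D$ and every inverse temperature $\beta$, with absolute constants that we do not compute. At equilibrium, the frequencies of the $K$ most frequent colors decrease geometrically, with two-sided bounds, and the other $D-K$ frequencies are exactly equal. We have $K=0$ when $\beta\leq c\log D$, and $K$ is of order $\min\{D,\log(\beta/\log D)\}$ when $\beta\geq C\log D$.

For large $D$, it follows that the model has at least $c\log D$ first-order phase transitions, in the sense that the color frequencies jump and phases with different symmetry groups coexist.

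The proof combines log-concavity and entropy estimates for minimizers of the Parisi functional. It requires no assumption on the form of replica symmetry breaking.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Preamble}

Let $D\geq2$, and identify the colors $1,\dots,D$ with the canonical basis $e_1,\dots,e_D$ of $\R^D$. The Potts spin glass is the Gaussian process
\begin{equation}\label{e.H}
 H_N(\sigma)=\frac1{\sqrt{2N}}\sum_{i,i'=1}^N J_{ii'}\,\sigma_i\cdot\sigma_{i'},
 \qquad \sigma\in\{e_1,\dots,e_D\}^N,
\end{equation}
where the $J_{ii'}$ are independent standard Gaussian variables. The \emph{profile} of $\sigma$ is its vector of color frequencies, $r(\sigma)=\frac1N\sum_i\sigma_i$. Panchenko \cite{pan} proved that, for $\beta>0$ and every probability vector $\rho$, the quantity
\[
 F_\beta(\rho)=\lim_{\varepsilon\to0}\limsup_{N\to\infty}\frac1N\E\log\sum_{|r(\sigma)-\rho|\leq\varepsilon}e^{\beta H_N(\sigma)}
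\]
is unchanged if $\limsup$ is replaced by $\liminf$, and that it is given by a Parisi formula. It is upper semicontinuous in $\rho$, and Lipschitz in $\beta$ uniformly in $\rho$. A finite covering of the simplex and Gaussian concentration give, for every continuous function $g$,
\begin{equation}\label{e.varadhan}
 \lim_{N\to\infty}\frac1N\E\log\sum_\sigma e^{\beta H_N(\sigma)+Ng(r(\sigma))}=\max\,(F_\beta+g).
\end{equation}
They also show that, under the corresponding Gibbs measure, the distance from $r(\sigma)$ to the set of maximizers tends to $0$ in probability.

The limit free energy is $f(\beta)=\max F_\beta$. We call the maximizers of $F_\beta$ \emph{equilibrium profiles}, and we denote their set by $\mcl E(\beta)$. The function $F_\beta$ is permutation-invariant, but its maximizers need not be. The stabilizer of $\rho\in\mcl E(\beta)$ in the symmetric group is the symmetry that survives in the phase $\rho$. Our aim is to describe this stabilizer and its dependence on the temperature.

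\subsection{Main results}

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line. In particular, they depend neither on $D$ nor on $\beta$. For $\rho\in\mcl E(\beta)$, we set
\[
 K=K(\beta,\rho)=\#\{d:\rho_d\geq\beta^{-2}\}.
\]

\begin{theorem}\label{t.structure}
There exists $C$ such that the following holds for every $D\geq2$, every $\beta>0$, and every $\rho\in\mcl E(\beta)$ labeled so that $\rho_1\geq\dots\geq\rho_D$.
\begin{enumerate}
\item We have $\rho_{K+1}=\dots=\rho_D$.
\item We have $\rho_k+\dots+\rho_D\leq C\rho_k$ for $k\leq K$, and $\rho_k\leq C\rho_{k+1}$ for $k<K$. In particular,
\[
 C^{-k}\leq\rho_k\leq(1-C^{-1})^{k-1}\qquad\text{for }1\leq k\leq K.
\]
\item If $1\leq K<D$, then $\rho_K$ and $\rho_{K+1}+\dots+\rho_D$ are both within a factor $C$ of
\[
 \left(\frac{\log(D-K+1)}{\beta}\right)^2.
\]
If $K=0$, then $\beta\leq C\log D$.
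\end{enumerate}
\end{theorem}

Thus the last $D-K$ colors form a single orbit of the stabilizer of $\rho$, and every other orbit has at most $C$ elements. The next result locates the onset of symmetry breaking and gives the order of $K$.

\begin{theorem}\label{t.K}
Let $D\geq2$, $\beta>0$ and $\rho\in\mcl E(\beta)$. If $\beta\leq c\log D$, then $K=0$ and $\rho$ is uniform. If $\beta\geq C\log D$, then $K\geq1$ and $\max_d\rho_d\geq c$. In all cases, with $\tau=\max\{0,\log(\beta/\log D)\}$,
\begin{equation}\label{e.K}
 \min\{D,\,c\tau-C\}\leq K\leq C\tau+C.
\end{equation}
\end{theorem}

For $\beta\geq e^{CD}$ we therefore have $K=D$. In that range, all orbits have bounded size, and the frequencies take at least $D/C$ distinct values. When $D$ is large, the system reaches this state through many transitions.

\begin{theorem}\label{t.transitions}
There exist $A>1$, $c>0$ and $D_0$ such that the following holds for $D\geq D_0$. Let $\beta_i=e^{A^i}\log D$. For every integer $1\leq i\leq c\log D$:
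\begin{enumerate}
\item at some $\beta\in(\beta_i,\beta_{i+1})$, there are two equilibrium profiles whose stabilizers have largest orbits of different sizes;
\item there is no continuous map $\beta\mapsto\rho(\beta)\in\mcl E(\beta)$ on $[\beta_i,\beta_{i+1}]$.
\end{enumerate}
\end{theorem}

\begin{remark}
The two profiles in Theorem~\ref{t.transitions} are not permutations of one another, so some power sum $\sum_d\rho_d^p$ with $2\leq p\leq D$ separates them. Add the permutation-invariant term $\gamma N\sum_dr_d(\sigma)^p$ to $\beta H_N$. By \eqref{e.varadhan}, the limit free energy is then not differentiable at $\gamma=0$.

We do not prove that $f$ has a kink as a function of $\beta$. We expect the number of transitions to be of order $D$, but we only prove the lower bound $c\log D$. Since the constants are not explicit, our results do not determine the smallest $D$ for which the symmetry breaks.
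\end{remark}

\subsection{Motivations}

Bates and Sohn \cite{bs} showed that the Parisi formula for the Potts model has a permutation-invariant optimizer when the profile is constrained to be uniform. Chen \cite{chen} replaced this constraint by a self-overlap correction, and Issa \cite{issa} extended the result to all convex permutation-invariant models with that correction. As discussed in \cite{issa}, the correction is constant for some models with Ising spins, but in the Potts model it pushes the system toward the uniform profile. This leaves open what the model \eqref{e.H} does on its own.

Mourrat \cite{mourrat} showed that, for $D\geq58$, the uniform profile is not an equilibrium profile at some temperatures. Kim \cite{kim} showed that it is one at high temperature. These works ask whether the symmetry is broken, and we are not aware of a rigorous description of the broken phases. Physicists have long predicted ferromagnetic order at low temperature \cite{es,gks,dpr}; see the review in \cite{mourrat}. The ordered phase discussed in \cite{dpr} singles out one color. Theorems~\ref{t.structure} and~\ref{t.K} show that, for large $D$ and low temperature, no description with a bounded number of distinct frequencies is correct.

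Here is the heuristic picture. A color of frequency $\varepsilon$ exerts fields of order $\sqrt\varepsilon$. A positive fraction of the sites feel negative fields from all the frequent colors, and these sites prefer a rare color. They form a smaller Potts spin glass, in which the same thing happens again. A subsystem of mass $m$ has energy of order $m^{3/2}$. The process stops when this is comparable to the entropic gain $\beta^{-1}m\log D$ from spreading the sites over all the remaining colors.

The difficulty is that the subsystems are selected by the disorder. A union bound over sets of mass $m$ loses a factor $\sqrt{\log(1/m)}$, while Theorem~\ref{t.structure} requires estimates that are the same at every scale. We obtain such estimates from the minimizers of the Parisi functional. They show that a parameter $\Lambda$, which measures the worst departure from the picture above, satisfies $\Lambda\leq C\log^3\Lambda$.

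Several tools are borrowed. The use of a linear tilt to remove the correction term comes from \cite{mp,cm}. Conditionally on the spin, the cascade field is a log-concave perturbation of a Gaussian vector; Ho \cite{ho} used this fact to study nonconvex models. The variation of the path in Section~\ref{s.entropy} is a rank-one version of the optimality conditions for scalar Parisi measures \cite{ac,jt}. Lemma~\ref{l.bisect} uses Gaussian rounding in the spirit of \cite{cw}.

\subsection{Organization of the paper}

In Section~\ref{s.parisi}, we associate a matrix-valued path with each equilibrium profile. In Section~\ref{s.compare}, we use it to compare the frequencies of different colors. Section~\ref{s.entropy} contains an entropy bound on the path. In Section~\ref{s.recolor}, we derive two inequalities from the maximality of the profile. We prove Theorem~\ref{t.structure} in Section~\ref{s.structure}, and Theorems~\ref{t.K} and~\ref{t.transitions} in Section~\ref{s.transitions}.

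Until the end of Section~\ref{s.structure}, we fix $D$, $\beta$ and $\rho\in\mcl E(\beta)$, with $\rho_1\geq\dots\geq\rho_D$. Unlike $c$ and $C$, the symbols $O(\cdot)$ and $o(\cdot)$ may depend on these data. Matrices carry the Frobenius scalar product and norm, and symmetric matrices are ordered as quadratic forms.

\section{The Parisi formula at an equilibrium profile}\label{s.parisi}

\subsection{The formula with step paths}

For $n\geq1$, let $h=\beta/(n+1)$ and $y_l=lh$. Let $\mcl Q_n$ be the set of sequences $0\leq q_0\leq\dots\leq q_n$ of symmetric $D\times D$ matrices. We view such a sequence as the path on $[0,\beta)$ that equals $q_l$ on $[y_l,y_{l+1})$. Let $W_{-1}=0,W_0,\dots,W_n$ be centered Gaussian vectors with independent increments, where $W_l$ has covariance $q_l$. Given a nonzero finite measure $P_1$ on $\R^D$ with compact support, define
\begin{align*}
 \Phi_n(x)&=\frac1\beta\log\int\exp\Big(\beta x\cdot s-\frac{\beta^2}2s\cdot q_ns\Big)\dd P_1(s),\\
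 \Phi_{l-1}(x)&=\frac1{y_l}\log\E\exp\big(y_l\Phi_l(x+W_l-W_{l-1})\big),\qquad 0\leq l\leq n.
\end{align*}
For $l=0$, the second line means $\Phi_{-1}(x)=\E\Phi_0(x+W_0)$. All these functions are smooth and convex. The Parisi functional is
\[
 \mcl P(q)=\Phi_{-1}(0)+\frac h4\sum_{l=0}^n|q_l|^2.
\]

\begin{theorem}[\cite{cm}]\label{t.parisi}
With $H_N$ defined by \eqref{e.H} on $(\R^D)^N$,
\[
 \lim_{N\to\infty}\frac1N\E\log\int\exp\Big(\beta H_N(\sigma)-\frac{N\beta^2}4\Big|\frac1N\sum_i\sigma_i\sigma_i^*\Big|^2\Big)\dd P_1^{\otimes N}(\sigma)
 =\beta\inf_n\inf_{\mcl Q_n}\mcl P.
\]
Moreover, the infimum over $n$ is also the limit as $n\to\infty$.
\end{theorem}

This is \cite[Corollary~8.2]{cm}, quoted as Theorem~1.1 in \cite{issa}, with $\xi(R)=|R|^2/2$ and $t=\beta^2/2$. The formula there ranges over all bounded nondecreasing paths. Since the functional is continuous in $L^2$, step paths suffice.

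We apply it with
\[
 P_1=\sum_{d=1}^De^{\beta^2\rho_d/2}\,\delta_{e_d}.
\]
Up to a constant factor, the weight of $\sigma$ is then
\[
 \exp\Big(\beta H_N(\sigma)-\frac{N\beta^2}4|r(\sigma)-\rho|^2\Big).
\]
We denote the associated Gibbs average by $\langle\cdot\rangle$. By \eqref{e.varadhan}, these weights have limit free energy $f(\beta)$, and $\E\langle|r(\sigma)-\rho|\rangle\to0$. The terminal function becomes
\[
 \Phi_n(x)=\frac1\beta\log\sum_de^{\beta(x_d+b_d)},\qquad b_d=\frac\beta2(\rho_d-q_{n,dd}).
\]

Let $\bP$ be the probability measure whose density with respect to the Gaussian law of $W$ is
\[
 \prod_{l=0}^ne^{y_l(\Phi_l(W_l)-\Phi_{l-1}(W_{l-1}))}=\exp\Big(\beta\Phi_n(W_n)-h\sum_{l=0}^n\Phi_l(W_l)\Big).
\]
Under $\bP$, the sequence $M_l=\nabla\Phi_l(W_l)$ is a martingale with values in the simplex. We set
\[
 \pi=\bE M_n,\qquad p_l=\bE M_lM_l^*.
\]
Starting the recursion at $x$ instead of $0$, we find
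\begin{equation}\label{e.Z}
 Z_d(x):=\partial_d\Phi_{-1}(x)=\E\exp\Big(\beta(x_d+W_{n,d}+b_d)-h\sum_{l=0}^n\Phi_l(x+W_l)\Big).
\end{equation}
In particular $Z_d(0)=\pi_d$. Differentiating again gives $\nabla^2\Phi_{-1}(0)=\beta\diag\pi-h\sum_lp_l$. The same computation at any $x$ shows that $\nabla^2\Phi_{-1}\leq\beta\,\mathrm{id}$.

The heat equation, applied to the two increments that involve $q_l$, gives
\begin{equation}\label{e.gradient}
 \partial_{q_l}\Phi_{-1}(0)=-\frac h2p_l,\qquad\partial_{q_l}\mcl P=\frac h2(q_l-p_l).
\end{equation}
For $l=n$, the role of the second increment is played by $b$. In the same way, $|\partial_{q_l}\Phi_{l'}(x)|\leq h/2$ for all $x$ and $l'<l$. We will also use that $q\mapsto p$ is Lipschitz in $L^2([0,\beta))$, uniformly in $n$ \cite[Corollary~5.2]{cm}.

\subsection{Minimizers}

The functional $\mcl P$ is continuous and coercive on $\mcl Q_n$. From now on, $(q_l)$ denotes a minimizer, and we suppress its dependence on $n$.

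\begin{proposition}\label{p.fixed}
We have $q_l=p_l$ for every $l$. Moreover, $\pi\to\rho$ as $n\to\infty$, and all coordinates of $\rho$ are positive.
\end{proposition}

\begin{proof}
Since $M$ is a martingale, $p$ belongs to the convex set $\mcl Q_n$. By \eqref{e.gradient}, the derivative of $\mcl P$ in the direction $p-q$ is $-\frac h2\sum_l|p_l-q_l|^2$. It is nonnegative, so $p=q$.

Next, multiply the weight of $e_d$ in $P_1$ by $e^{\beta x_d}$. By \eqref{e.varadhan}, the limit in Theorem~\ref{t.parisi} increases by at least $\beta x\cdot\rho$. Hence, with $\varepsilon_n\to0$ independent of $x$,
\[
 x\cdot\rho-\varepsilon_n\leq\Phi_{-1}(x)-\Phi_{-1}(0)\leq x\cdot\pi+\frac\beta2|x|^2.
\]
This gives $|\pi-\rho|^2\leq2\beta\varepsilon_n$.

Finally, Jensen's inequality gives $\E\Phi_l(W_l)\leq\Phi_{-1}(0)$. Applied to \eqref{e.Z}, it then gives $\pi_d\geq\exp(\beta b_d-\beta\Phi_{-1}(0))$. This is bounded below uniformly in $n$, because $b_d\geq-\beta/2$ and $\Phi_{-1}(0)\leq\min_{\mcl Q_n}\mcl P$.
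\end{proof}

In particular, each $q_l$ has nonnegative entries and row sums $\pi$. By Helly's theorem, along a subsequence that we fix, the step paths converge to a right-continuous nondecreasing path $(q(y))_{0\leq y<\beta}$ at each of its continuity points in $(0,\beta)$. Each $q(y)$ has nonnegative entries and row sums $\rho$. We define
\begin{equation}\label{e.notation}
\begin{aligned}
 \delta_d(y)&=\rho_d-q_{dd}(y)=\sum_{j\neq d}q_{jd}(y),&
 G_d(y)&=\sum_{j=1}^D\rho_j^{1/4}q_{jd}(y)^{3/4},\\
 \chi_d&=\int_0^\beta\delta_d(y)\dd y,&
 \chi_{jd}&=\int_0^\beta q_{jd}(y)\dd y\quad(j\neq d).
\end{aligned}
\end{equation}
The function $\delta_d$ is nonincreasing, so $y\delta_d(y)\leq\chi_d$.

The propositions below are statements about the limit path. When we work at finite $n$, the symbols in \eqref{e.notation} refer to the step path, with $\pi$ in place of $\rho$, and we write $\delta_{l,d}=\delta_d(y_l)$. With this convention,
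\begin{equation}\label{e.b}
 b_d=\frac\beta2\delta_{n,d}+o(1)\qquad(n\to\infty).
\end{equation}
For $l\leq l'$, the inequalities of Jensen and H\"older give
\begin{equation}\label{e.holder}
 \pi_d\leq\bE M_{l',d}^{3/4}\leq\bE M_{l,d}^{3/4}=\sum_j\bE\big[M_{l,j}^{1/4}(M_{l,j}M_{l,d})^{3/4}\big]\leq G_d(y_l).
\end{equation}

\subsection{The energy of a set of colors}

For $V\subseteq\{1,\dots,N\}$, let
\[
 H_N[V]=\frac1{\sqrt{2N}}\sum_{i,i'\in V}J_{ii'}.
\]
For a set $S$ of colors, let $V_S(\sigma)$ be the set of sites whose color is in $S$, and let $q_{jS}=\sum_{d\in S}q_{jd}$.

\begin{proposition}\label{p.energy}
The limit $E(S)=\lim_{N\to\infty}\frac1N\E\langle H_N[V_S(\sigma)]\rangle$ exists, and
\[
 E(S)=\frac12\int_0^\beta\Big(\sum_{d\in S}\rho_d^2-\sum_{j=1}^Dq_{jS}(y)^2\Big)\dd y.
\]
In particular,
\begin{equation}\label{e.energy}
 E(\{d\})\leq\rho_d\chi_d,\qquad E(S)\geq-\frac12\int_0^\beta\sum_{j\notin S}q_{jS}(y)^2\dd y.
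\end{equation}
\end{proposition}

\begin{proof}
Let $\mathbf 1_S=\sum_{d\in S}e_d$ and $B=\mathbf 1_S\mathbf 1_S^*$. For small $t\in\R$, let $T=(\mathrm{id}+tB)^{1/2}$, and apply Theorem~\ref{t.parisi} to the image of $P_1$ under $T$. In terms of the original spins, the Hamiltonian is $H_N(\sigma)+tH_N[V_S(\sigma)]$. The squared norm of the self-overlap is $|r|^2+2t\sum_{d\in S}r_d^2+O(t^2)$. By Jensen's inequality, the free energy exceeds its value at $t=0$ by at least
\[
 \frac{t\beta}N\E\langle H_N[V_S]\rangle-\frac{t\beta^2}2\sum_{d\in S}\rho_d^2-O(t^2)-o(1)\qquad(N\to\infty).
\]
For an upper bound, evaluate the new functional at $(q_l)$. Its first term is the old $\Phi_{-1}(0)$ computed with the path $(Tq_lT)$. By \eqref{e.gradient}, the identity $p=q$ and the Lipschitz continuity of $q\mapsto p$, its value is
\[
 \min_{\mcl Q_n}\mcl P-\frac{th}2\sum_l\tr(Bq_l^2)+O(t^2),
\]
uniformly in $n$. Letting $N\to\infty$, then $n\to\infty$, and then $t\to0$ from each side gives the formula. The bounds follow from $\rho_d^2-q_{dd}^2\leq2\rho_d\delta_d$ and $q_{dS}\leq\rho_d$.
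\end{proof}

\section{Comparison of two colors}\label{s.compare}

Let $\bP_d$ be the probability measure with density $M_{n,d}/\pi_d$ with respect to $\bP$. Its density with respect to the Gaussian law is proportional to the integrand in \eqref{e.Z} at $x=0$, and is therefore log-concave. We use two classical results.
\begin{itemize}
\item Marginals of log-concave functions are log-concave \cite{prekopa}. Hence $\log Z_d$ is concave.
\item If the law of $X$ has a log-concave density with respect to that of a centered Gaussian vector $W$, then $\E g(X-\E X)\leq\E g(W)$ for every convex function $g$ \cite{harge}.
\end{itemize}
Since $\bE_dM_l=q_le_d/\pi_d$, differentiating \eqref{e.Z} gives
\begin{equation}\label{e.dlogZ}
 \partial_d\log Z_d(0)=\frac{\chi_d}{\pi_d},\qquad\partial_j\log Z_d(0)=-\frac{\chi_{jd}}{\pi_d}\quad(j\neq d).
\end{equation}
Let $\Delta_l=\diag\pi-q_l$. Gaussian integration by parts gives
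\begin{equation}\label{e.ibp}
\begin{aligned}
 \bE_dW_l&=\beta q_le_d-\frac h{\pi_d}\sum_{l'=0}^nq_{l\wedge l'}q_{l'}e_d\\
 &=h\sum_{l'<l}(q_l-q_{l'})e_d+\frac h{\pi_d}\sum_{l'=0}^nq_{l\wedge l'}\Delta_{l'}e_d.
\end{aligned}
\end{equation}
In the last line, every coordinate of the first term lies in $[-\chi_d,\chi_d]$. The vector $\Delta_{l'}e_d$ has $d$-th coordinate $\delta_{l',d}$, and its other coordinates are nonpositive with sum $-\delta_{l',d}$. Using $0\leq q_{l,jk}\leq\min\{\pi_j,\pi_k\}$, we obtain, for all $j$ and $d$,
\begin{equation}\label{e.means}
 -\Big(1+\frac{\pi_j}{\pi_d}\Big)\chi_d\leq\bE_dW_{l,j}\leq2\chi_d-\mathbf 1_{j\neq d}\,\frac h{\pi_d}\sum_{l'=0}^nq_{l\wedge l',jj}\,q_{l',jd}.
\end{equation}

\subsection{Rare colors have equal frequencies}

\begin{proposition}\label{p.equal}
If $\beta^2(\rho_j+\rho_k)<2$, then $\rho_j=\rho_k$.
\end{proposition}

\begin{proof}
Let $j\neq k$ and $w=e_j-e_k$, and write $M$ for $M_n$. We have $\log(M_j/M_k)=\beta w\cdot(W_n+b)$. The first line of \eqref{e.ibp} and \eqref{e.b} give
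\begin{align*}
 \bE\Big[(M_j-M_k)\log\frac{M_j}{M_k}\Big]
 &=\beta^2w\cdot q_n(\diag\pi)w-\beta h\sum_l|q_lw|^2+\beta(\pi_j-\pi_k)(b_j-b_k)\\
 &\leq\frac{\beta^2}2\Big((\pi_j-\pi_k)^2+(\pi_j+\pi_k)\,w\cdot q_nw\Big)+o(1).
\end{align*}
Let $a=\bE[(M_j-M_k)^2/(M_j+M_k)]$. The left-hand side is at least $2a$, because the logarithmic mean is at most the arithmetic mean. We also have $w\cdot q_nw=\bE(M_j-M_k)^2\leq a$, and $(\pi_j-\pi_k)^2\leq(\pi_j+\pi_k)a$ by the Cauchy--Schwarz inequality. Thus $2a\leq\beta^2(\pi_j+\pi_k)a+o(1)$. It follows that $a\to0$, and so $\rho_j=\rho_k$.
\end{proof}

\subsection{Colors at different scales interact weakly}

\begin{proposition}\label{p.weak}
For $j\neq d$, we have
\[
 \frac{\chi_{jd}}{\rho_d}\leq24\,\frac{\chi_j+\chi_d+\sqrt{\rho_j}+\sqrt{\rho_d}}{\rho_j}.
\]
\end{proposition}

\begin{proof}
We work with $n$ large. Set $\Gamma=\chi_j+\chi_d+\sqrt{\pi_j}+\sqrt{\pi_d}$, and suppose for contradiction that $\chi_{jd}/\pi_d>24\Gamma/\pi_j$.

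\smallskip
\noindent\emph{Step 1.} We show that, for $0\leq l\leq n$ and $x\in\R^D$,
\begin{equation}\label{e.increment}
 \Phi_l(x+\Gamma e_j)-\Phi_l(x)\leq\min\Big\{\Gamma,\ \frac1{y_{l+1}}e^{y_{l+1}(x_j-x_d+2\Gamma)}\Big\}.
\end{equation}
The first bound holds because $\partial_j\Phi_l\leq1$. For the second, let
\[
 a_l=b_j+\frac12\sum_{l'=l+1}^ny_{l'}(q_{l',jj}-q_{l'-1,jj}).
\]
We claim that
\[
 e^{y_{l+1}\Phi_l(x+\Gamma e_j)}\leq e^{y_{l+1}\Phi_l(x)}+e^{y_{l+1}(x_j+\Gamma+a_l)}.
\]
This is clear for $l=n$. Suppose it holds for some $l\geq1$. By subadditivity of $u\mapsto u^{y_l/y_{l+1}}$, it remains true with $y_l$ in place of $y_{l+1}$. Averaging over the Gaussian increment then gives the claim for $l-1$.

Summation by parts and \eqref{e.b} give $a_l\leq\chi_j/2+o(1)$. Jensen's inequality gives $\Phi_l(x)\geq x_d+b_d\geq x_d-o(1)$. For large $n$, the claim and $\log(1+u)\leq u$ now yield \eqref{e.increment}.

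\smallskip
\noindent\emph{Step 2.} Let $l_0$ be the first index with $\delta_{l,j}\leq\pi_j/2$, or $n+1$ if there is none. Let $U_l=W_{l,j}-W_{l,d}$. We show that
\[
 \bP_d\big(U_l\leq-3\Gamma\text{ for all }l\geq l_0\big)\geq\tfrac12.
\]
We have $y_{l_0}\leq2\chi_j/\pi_j\leq2\Gamma/\pi_j$. For $l\geq l_0$, we keep only the terms $l'\geq l_0$ in \eqref{e.means}, and obtain
\[
 \bE_dU_l\leq4\chi_d-\frac{\pi_j}2\Big(\frac{\chi_{jd}}{\pi_d}-y_{l_0}\Big)\leq-7\Gamma.
\]
The inequalities of Harg\'e and Doob give
\[
 \bE_d\max_l|U_l-\bE_dU_l|\leq\E\max_l|U_l|\leq2(\sqrt{\pi_j}+\sqrt{\pi_d})\leq2\Gamma.
\]
Markov's inequality concludes this step.

\smallskip
\noindent\emph{Step 3.} We reach a contradiction. On the event of Step~2, by \eqref{e.increment},
\[
 h\sum_l\big(\Phi_l(W_l+\Gamma e_j)-\Phi_l(W_l)\big)\leq\Gamma y_{l_0}+\int_0^\infty\min\Big\{\Gamma,\frac{e^{-y\Gamma}}y\Big\}\dd y\leq\Gamma y_{l_0}+2.
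\]
By \eqref{e.Z}, it follows that $Z_d(\Gamma e_j)/Z_d(0)\geq\frac12e^{-\Gamma y_{l_0}-2}$. By log-concavity and \eqref{e.dlogZ}, the same ratio is at most $e^{-\Gamma\chi_{jd}/\pi_d}$. Since $\Gamma^2\geq\pi_j$, we get
\[
 \frac{\chi_{jd}}{\pi_d}\leq y_{l_0}+\frac3\Gamma\leq\frac{5\Gamma}{\pi_j},
\]
a contradiction. The proposition follows by letting $n\to\infty$.
\end{proof}

\subsection{A lower bound on the remaining mass}

A chemical potential in favor of the colors $k+1,\dots,D$ attracts the sites of color $k$. Log-concavity limits the factor by which it can increase the mass of these colors. That mass must therefore have been substantial already.

\begin{proposition}\label{p.mass}
Let $k<D$, $Y\in[0,\beta)$ and $t>10\chi_k+\frac8\beta\log(G_k(Y)/\rho_k)$. Then
\[
 \sum_{d>k}\rho_d\exp\Big(t\sum_{j\leq k}\frac{\chi_{jd}}{\rho_d}\Big)\geq\frac{\rho_k}2.
\]
\end{proposition}

\begin{proof}
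By right-continuity, we may assume that $Y>0$ is a continuity point of $q$. Let $x=t\sum_{d>k}e_d$. Convexity of $\Phi_{-1}$, log-concavity of $Z_d$ and \eqref{e.dlogZ} give
\[
 \Phi_{-1}(x)-\Phi_{-1}(0)\leq t\sum_{d>k}Z_d(x)\leq t\sum_{d>k}\pi_d\exp\Big(t\sum_{j\leq k}\frac{\chi_{jd}}{\pi_d}\Big).
\]
By Jensen's inequality at each step of the recursion, the left-hand side is at least $\bE[\Phi_n(W_n+x)-\Phi_n(W_n)]$. The integrand is nonnegative, and $\bP\geq\pi_k\bP_k$. Moreover,
\[
 \Phi_n(W_n+x)\geq W_{n,k+1}+b_{k+1}+t,\qquad\Phi_n(W_n)=W_{n,k}+b_k+\frac1\beta\log\frac1{M_{n,k}}.
\]
By \eqref{e.means}, \eqref{e.b} and $\rho_{k+1}\leq\rho_k$, we have
\[
 \bE_k(W_{n,k}-W_{n,k+1})+b_k-b_{k+1}\leq5\chi_k+o(1).
\]
By \eqref{e.holder}, we have $\bE_k\log(1/M_{n,k})\leq4\log\bE_kM_{n,k}^{-1/4}\leq4\log(G_k(Y)/\pi_k)$. Hence $\Phi_{-1}(x)-\Phi_{-1}(0)\geq\pi_kt/2$ for large $n$, and we let $n\to\infty$.
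\end{proof}

\section{An entropy bound for the Parisi path}\label{s.entropy}

The estimates of Section~\ref{s.compare} used minimality only through Proposition~\ref{p.fixed}. The next one compares the minimizer with a path in which part of an increment occurs one step earlier.

\begin{proposition}\label{p.entropy}
For every color $d$ and all $0\leq Y\leq y<\beta$,
\[
 y\delta_d(y)+\int_y^\beta\delta_d(y')\dd y'\leq C\left(\delta_d(y)\log\frac{eG_d(Y)}{\delta_d(y)}\right)^{1/2}.
\]
The right-hand side is understood to be $0$ when $\delta_d(y)=0$.
\end{proposition}

\begin{proof}
We work at finite $n$ and write $\delta_l=\delta_{l,d}$. All $O(\cdot)$ terms are uniform in $n$ and $l$. Let $M_{n+1}$ be a random vector equal to $e_j$ with probability $\pi_j$, and set $q_{n+1}=\diag\pi$, so that $\delta_{n+1}=0$. Let $\varphi(a)=-a\log a-(1-a)\log(1-a)$ and $I_l=\bE\varphi(M_{l,d})$. The sequence $I_l$ is nonincreasing, and $I_{n+1}=0$.

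Define $\Theta_l=\bE\nabla^2\Phi_l(W_l)$ for $l\leq n$, and $\Theta_{n+1}=0$. Differentiating the recursion twice gives
\begin{equation}\label{e.theta}
 \Theta_l-\Theta_{l+1}=y_{l+1}(q_{l+1}-q_l),\qquad\text{and so}\qquad\Theta_l=y_{l+1}\Delta_l+h\sum_{l'=l+1}^n\Delta_{l'}.
\end{equation}
We will bound the vector $v_l=\Theta_le_d$.

Fix $l\leq n$. Let $Q=q_{l+1}-q_l$ and $\omega=Q_{dd}=\delta_l-\delta_{l+1}$. If $\omega=0$, then $Qe_d=0$ and $v_l=v_{l+1}$. Otherwise, let $u=Qe_d/\sqrt\omega$. Then $uu^*\leq Q$ and $|u|\leq1$, and by \eqref{e.theta},
\begin{equation}\label{e.vstep}
 |v_l|^2-|v_{l+1}|^2=2y_{l+1}\sqrt\omega\,\Big(u\cdot v_l-\frac12y_{l+1}\sqrt\omega\,|u|^2\Big).
\end{equation}

\smallskip
\noindent\emph{Step 1.} We construct a martingale between $M_l$ and $M_{l+1}$.

For $s\in[0,1]$, let $q^s\in\mcl Q_n$ be obtained by replacing $q_l$ with $q_l+suu^*$. Let $\Phi^s_{l'}$ be the associated functions, and let $\Psi_s=\Phi^s_l$. The function $e^{y_{l+1}\Psi_s}$ is annihilated by $\partial_s+\frac12(u\cdot\nabla)^2$, including when $l=n$. Let $X_0$ have the law of $W_l$ under $\bP$, let $B$ be an independent real Brownian motion, and let
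\[
 \mathrm dX_s=u\,\big(y_{l+1}\,u\cdot\nabla\Psi_s(X_s)\dd s+\mathrm dB_s\big).
\]
By It\^o's formula, $\widetilde M_s=\nabla\Psi_s(X_s)$ is a martingale, and $\mathrm d\widetilde M_s=\nabla^2\Psi_s(X_s)u\dd B_s$. By Girsanov's theorem, given $X_0$, the law of $X_s$ is that of $X_0+\sqrt s\,zu$, with $z$ standard Gaussian, tilted by $e^{y_{l+1}\Psi_s}$.

The variable $\widetilde M_s$ is a conditional expectation of a vector with the law of $M_{l+1}$. For $l<n$, to see this, add to $X_1$ a Gaussian increment of covariance $Q-uu^*$ tilted by $e^{y_{l+1}\Phi_{l+1}}$. For $l=n$, draw a basis vector with law $\widetilde M_1$. Hence the matrix $R_s=\bE\widetilde M_s\widetilde M_s^*-q_l$ satisfies $0\leq R_s\leq Q$, and $\bE\varphi(\widetilde M_{s,d})\geq I_{l+1}$. As in \eqref{e.theta},
\begin{equation}\label{e.hess}
 \bE\nabla^2\Psi_s(X_s)=\Theta_l-y_{l+1}R_s.
\end{equation}

\smallskip
\noindent\emph{Step 2.} We show that $\bar R=2\int_0^{1/2}R_s\dd s$ satisfies
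\begin{equation}\label{e.Rbar}
 u\cdot\bar Re_d\leq\sqrt\omega\,\Big(\frac{|u|^2}2+O(\sqrt h)\Big).
\end{equation}
Let $p^s_l$ be the matrix $p_l$ associated with $q^s$, and let $X=W_l+\sqrt s\,zu$. Both $q_l+R_s$ and $p_l^s$ are expectations of $\nabla\Psi_s(X)\nabla\Psi_s(X)^*$. With respect to the Gaussian law of $(W_0,\dots,W_l,z)$, the two densities are respectively
\[
 \exp\Big(y_{l+1}\Psi_s(X)-h\sum_{l'\leq l}\Phi_{l'}(W_{l'})\Big)
 \quad\text{and}\quad
 \exp\Big(y_l\Psi_s(X)-h\sum_{l'<l}\Phi^s_{l'}(W_{l'})\Big).
\]
We have $|\Phi^s_{l'}-\Phi_{l'}|\leq h/2$ for $l'<l$, and $\Psi_s(X)-\Phi_l(W_l)=O(1+|z|)$. So the logarithm of the ratio of the two densities is $O(h(1+|z|))$. Under the first measure, the conditional density of $z$ with respect to the Gaussian law is $e^{O(1+|z|)}$. It follows that $p^s_l=q_l+R_s+O(h)$.

By minimality and \eqref{e.gradient},
\[
 0\leq\frac2h\big(\mcl P(q^{1/2})-\mcl P(q)\big)=\int_0^{1/2}\big(s|u|^4-u\cdot R_su\big)\dd s+O(h).
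\]
Thus $u\cdot\bar Ru\leq|u|^4/4+O(h)$. Since $\bar R\geq0$ and $\bar R_{dd}\leq\omega$, the Cauchy--Schwarz inequality gives \eqref{e.Rbar}.

\smallskip
\noindent\emph{Step 3.} We show that
\begin{equation}\label{e.onestep}
 |v_l|^2-|v_{l+1}|^2\leq4|v_l|\Big(\frac{\delta_l-\delta_{l+1}}{\delta_l}\,(I_l-I_{l+1})\Big)^{1/2}+(\delta_l-\delta_{l+1})\,O(\sqrt h).
\end{equation}
Let $\eta_s=e_d\cdot\nabla^2\Psi_s(X_s)u$. We have $\bE[\widetilde M_{s,d}(1-\widetilde M_{s,d})]\leq\delta_l$. It\^o's formula and the Cauchy--Schwarz inequality give
\[
 I_l-I_{l+1}\geq\frac12\int_0^{1/2}\bE\frac{\eta_s^2}{\widetilde M_{s,d}(1-\widetilde M_{s,d})}\dd s\geq\frac1{4\delta_l}\Big(2\int_0^{1/2}\bE\eta_s\dd s\Big)^2.
\]
By \eqref{e.hess}, the expression inside the last square is $u\cdot v_l-y_{l+1}u\cdot\bar Re_d$. Together with \eqref{e.Rbar}, this bounds the parenthesis in \eqref{e.vstep} by $2\sqrt{\delta_l(I_l-I_{l+1})}+O(\sqrt{\omega h})$. Finally, $y_{l+1}\delta_l\leq v_{l,d}\leq|v_l|$ by \eqref{e.theta}. This proves \eqref{e.onestep}.

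\smallskip
\noindent\emph{Step 4.} We sum over the levels.

Fix $l_0\leq l$ and let $G=G_d(y_{l_0})$. For $l'\geq l_0$, let $\zeta=M_{l',d}(1-M_{l',d})$, so that $\bE\zeta=\delta_{l'}$. We have $\varphi(M_{l',d})\leq2\zeta\log(e/\zeta)$. Jensen's inequality under the density $\zeta/\delta_{l'}$ and \eqref{e.holder} give
\begin{equation}\label{e.Ibound}
 I_{l'}\leq2\delta_{l'}+8\delta_{l'}\log\frac{\bE\zeta^{3/4}}{\delta_{l'}}\leq8\delta_{l'}\log\frac{eG}{\delta_{l'}}.
\end{equation}
Sum \eqref{e.onestep} up to $n$, starting from an index that maximizes $|v_{l'}|$ over $l'\geq l$. This gives
\[
 |v_l|\leq4\sum_{l'=l}^n\Big(\frac{\delta_{l'}-\delta_{l'+1}}{\delta_{l'}}\,(I_{l'}-I_{l'+1})\Big)^{1/2}+O(h^{1/4}).
\]
For $i\geq0$, group the indices $l'$ with $2^{-i-1}\delta_l<\delta_{l'}\leq2^{-i}\delta_l$. Within this group, the ratios $(\delta_{l'}-\delta_{l'+1})/\delta_{l'}$ sum to at most $2$. By \eqref{e.Ibound}, the differences $I_{l'}-I_{l'+1}$ sum to at most $8\cdot2^{-i}\delta_l\log(e2^iG/\delta_l)$. Applying the Cauchy--Schwarz inequality in each group and summing over $i$, we get
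\[
 y_l\delta_l+h\sum_{l'=l}^n\delta_{l'}=v_{l,d}\leq C\Big(\delta_l\log\frac{eG}{\delta_l}\Big)^{1/2}+O(h^{1/4}).
\]
Letting $n\to\infty$ proves the proposition when $Y$ and $y$ are positive continuity points of $q$. The general case follows by right-continuity.
\end{proof}

\section{Recoloring a set of sites}\label{s.recolor}

We first check that every large set of sites has a good bipartition, even if the set depends on the disorder.

\begin{lemma}\label{l.bisect}
With probability tending to $1$ as $N\to\infty$, every $V\subseteq\{1,\dots,N\}$ satisfies
\[
 \max_{x\in\{-1,1\}^V}\sum_{i,i'\in V}J_{ii'}x_ix_{i'}\geq c|V|^{3/2}-CN.
\]
\end{lemma}

\begin{proof}
We may assume that $\sum_i|J_{ii}|\leq N$, and so we may discard the diagonal. Let $\bar J$ be the symmetric part of $(J_{ii'})_{i,i'\in V}$, with its diagonal set to $0$. The form $x\cdot\bar Jx$ is affine in each coordinate, so its maximum over $\{-1,1\}^V$ equals its maximum over $[-1,1]^V$. In particular the maximum is nonnegative, which settles the case $|V|\leq N^{2/3}$.

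Let $|V|>N^{2/3}$. The trace norm $\|\bar J\|_1$ has mean at least $c|V|^{3/2}$ by the semicircle law, and it is a $\sqrt{|V|}$-Lipschitz function of $J$. By Gaussian concentration,
\[
 \|\bar J\|_1\geq c|V|^{3/2}\qquad\text{and}\qquad|\bar J|\leq C|V|
\]
outside an event of probability $Ce^{-c|V|^2}$. This allows a union bound over the at most $2^N$ choices of $V$.

Let $\Pi$ be the projection on the positive eigenspace of $\bar J$. Since $\tr\bar J=0$, we have $\bar J\cdot\Pi=\|\bar J\|_1/2$. Let $z$ be a centered Gaussian vector with covariance $\Pi$, and let $x_i=\sin(\varepsilon z_i)$ with $\varepsilon\leq1$. Then
\[
 \E_z[x_ix_{i'}]=e^{-\varepsilon^2(\Pi_{ii}+\Pi_{i'i'})/2}\sinh(\varepsilon^2\Pi_{ii'}),
\]
which differs from $\varepsilon^2\Pi_{ii'}$ by at most $C\varepsilon^4|\Pi_{ii'}|$. Hence
\[
 \E_z[x\cdot\bar Jx]\geq\frac{\varepsilon^2}2\|\bar J\|_1-C\varepsilon^4|\bar J|\sqrt{|V|}.
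\]
It remains to take for $\varepsilon$ a small absolute constant.
\end{proof}

\begin{proposition}\label{p.recolor}
Let $S$ be a nonempty set of colors, and let $m=\sum_{d\in S}\rho_d$. Then
\begin{equation}\label{e.spread}
 \frac1\beta\sum_{d\in S}\rho_d\log\frac{|S|\rho_d}m\leq\sum_{d\in S}\rho_d\chi_d-\frac{E(S)}{|S|}.
\end{equation}
Moreover, for every integer $1\leq p\leq|S|/2$,
\begin{equation}\label{e.gather}
 \frac{c\,m^{3/2}}{\sqrt p}+\frac{E(S)}{2p}\leq\sum_{d\in S}\rho_d\chi_d+\frac{m\log|S|}\beta.
\end{equation}
\end{proposition}

\begin{proof}
Sample $\sigma$ from $\langle\cdot\rangle$. Let $\bar\sigma$ record the set $V=V_S(\sigma)$ and the colors outside $V$. Let $\sigma'$ be obtained by recoloring $V$ with colors from $S$, according to any rule, which may be random and may depend on $J$. We write $\Ent$ for the Shannon entropy at fixed $J$, and we include the recoloring in $\langle\cdot\rangle$.

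The weights defining $\langle\cdot\rangle$ are at most $e^{\beta H_N}$ and have limit free energy $f(\beta)$. The Gibbs variational principle therefore gives
\begin{align*}
 \E\big[\beta\langle H_N(\sigma)\rangle+\Ent(\sigma)\big]&\geq Nf(\beta)-o(N),\\
 \E\big[\beta\langle H_N(\sigma')\rangle+\Ent(\sigma')\big]&\leq Nf(\beta)+o(N).
\end{align*}
Each of $\sigma$ and $\sigma'$ determines $\bar\sigma$. Counting the colorings of $V$ with a given profile, we get
\[
 \E\Ent(\sigma\mid\bar\sigma)\leq N\sum_{d\in S}\rho_d\log\frac m{\rho_d}+o(N).
\]
We subtract the two variational inequalities and use \eqref{e.energy}. This yields
\begin{equation}\label{e.variational}
 \frac1N\E\Big[\Big\langle\sum_{d\in S}H_N[V_{\{d\}}(\sigma')]\Big\rangle+\frac{\Ent(\sigma'\mid\bar\sigma)}\beta\Big]
 \leq\sum_{d\in S}\rho_d\chi_d+\frac1\beta\sum_{d\in S}\rho_d\log\frac m{\rho_d}+o(1).
\end{equation}

If the sites of $V$ are recolored independently and uniformly, the left-hand side tends to $E(S)/|S|+\beta^{-1}m\log|S|$. This proves \eqref{e.spread}.

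For \eqref{e.gather}, assign the sites of $V$ independently and uniformly to $p$ blocks $V^1,\dots,V^p$. Split each block optimally in two, and give the $2p$ parts distinct colors from $S$. On the event of Lemma~\ref{l.bisect}, the energy of these parts is at least
\[
 \frac12\sum_{a=1}^pH_N[V^a]+\frac c{\sqrt N}\sum_{a=1}^p|V^a|^{3/2}-O(\sqrt N).
\]
The first sum has expectation $NE(S)/p+o(N)$. The second is at least $|V|^{3/2}/\sqrt p$ by convexity. The complementary event contributes $o(N)$, since $\E\max_\sigma H_N(\sigma)^2$ and $\E\max_VH_N[V]^2$ are $O(N^2)$. In \eqref{e.variational}, we now bound $\Ent(\sigma'\mid\bar\sigma)$ below by $0$ and the last sum above by $m\log|S|$.
\end{proof}

\section{The structure of equilibrium profiles}\label{s.structure}

We first define the scale at which entropy starts to matter. For $x>0$, let $\kappa(x)=\#\{d:\rho_d\leq x^2\}$. Let $\nu$ be the smallest number in $[1/\beta,\infty)$ such that
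\begin{equation}\label{e.nu}
 \kappa(x)\leq e^{\beta x}\qquad\text{for every }x\geq\nu.
\end{equation}
It exists because $\kappa$ is bounded and nondecreasing. By minimality, either $\beta\nu=1$ or $\kappa(\nu)=e^{\beta\nu}$. We set
\[
 s_d=\sqrt{\rho_d+\nu^2},\qquad S_k=\{k,\dots,D\},\qquad m_k=\rho_k+\dots+\rho_D.
\]

\subsection{Estimates that are uniform over scales}

\begin{proposition}\label{p.bootstrap}
For all $k$ and $d$, we have
\begin{align*}
 m_k&\leq Cs_k^2,&\chi_d&\leq C\sqrt{\rho_d\log(2s_d^2/\rho_d)},\\
 \inf_{Y}G_d(Y)&\leq Cs_d^2,&E(S_k)&\geq-Cm_k\sqrt{m_k+\nu^2}.
\end{align*}
\end{proposition}

\begin{proof}
Let
\[
 \Lambda=\max\Big\{2,\ \max_d\frac{\chi_d}{s_d},\ \max_k\frac{m_k}{s_k^2}\Big\}.
\]
We prove the four estimates with constants that depend on $\Lambda$, and we then show that $\Lambda\leq C$.

For $x\geq\nu^2$, the colors with $\rho_j\leq x$ have total mass at most $2\Lambda x$. In particular, at most $4\Lambda$ colors satisfy $x<\rho_j\leq2x$. Summing over dyadic intervals gives
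\begin{equation}\label{e.dyadic}
 \sum_{j:\rho_j>x}\rho_j^{-a}\leq C\Lambda x^{-a},\qquad x\geq\nu^2,\quad a\in\{\tfrac18,\tfrac12\}.
\end{equation}
Proposition~\ref{p.weak} gives
\begin{equation}\label{e.weakL}
 \chi_{jd}\leq C\Lambda\frac{\rho_d}{\sqrt{\rho_j}}\qquad\text{if }j\neq d\text{ and }\rho_j\geq\max\{\rho_d,\nu^2\}.
\end{equation}

\smallskip
\noindent\emph{Step 1.} We show that $G_d(Y)\leq C\Lambda^2s_d^2$ for some $Y\leq1/s_d$.

Note that $1/s_d<\beta$. We average $G_d$ over $[0,1/s_d]$. Since $q_{jd}\leq\rho_j$, the colors with $\rho_j\leq s_d^2$ contribute at most $2\Lambda s_d^2$. By Jensen's inequality, \eqref{e.weakL} and \eqref{e.dyadic}, the other colors contribute at most
\[
 \sum_{j:\rho_j>s_d^2}\rho_j^{1/4}(s_d\chi_{jd})^{3/4}\leq C(\Lambda s_d^3)^{3/4}\sum_{j:\rho_j>s_d^2}\rho_j^{-1/8}\leq C\Lambda^{7/4}s_d^2.
\]

\smallskip
\noindent\emph{Step 2.} We show that
\begin{align}
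 \chi_d&\leq C\sqrt{\rho_d\log(\Lambda s_d^2/\rho_d)}\leq Cs_d\sqrt{\log\Lambda},\label{e.chiL}\\
 \delta_d(y)&\leq Cy^{-2}\log\big(\Lambda(1+s_dy)\big)\qquad(0<y<\beta).\label{e.deltaL}
\end{align}
By Step~1 and Proposition~\ref{p.entropy}, for $y\geq1/s_d$,
\begin{equation}\label{e.entL}
 y\delta_d(y)+\int_y^\beta\delta_d\leq C\Big(\delta_d(y)\log\frac{C\Lambda^2s_d^2}{\delta_d(y)}\Big)^{1/2}.
\end{equation}
Take $y=1/s_d$, and use $\delta_d\leq\rho_d$ and $\int_0^{1/s_d}\delta_d\leq\sqrt{\rho_d}$. This gives \eqref{e.chiL}.

The bound \eqref{e.deltaL} is immediate if $\delta_d(y)\leq y^{-2}$, which is always the case when $y\leq1/s_d$. Otherwise, \eqref{e.entL} gives $y^2\delta_d(y)\leq C\log(C\Lambda^2s_d^2y^2)$, as required.

\smallskip
\noindent\emph{Step 3.} Let $S=S_k$, $m=m_k$ and $w=\sqrt{m+\nu^2}$. We show that
\begin{equation}\label{e.EL}
 E(S)\geq-Cmw\log\Lambda.
\end{equation}
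We use \eqref{e.energy} and the identity $\sum_jq_{jS}=m$. By \eqref{e.weakL} and \eqref{e.dyadic}, the colors $j\notin S$ with $\rho_j>\Lambda^4w^2$ satisfy
\[
 \sum_j\int_0^\beta q_{jS}^2\leq m\sum_j\sum_{d\in S}\chi_{jd}\leq C\Lambda m^2\sum_j\rho_j^{-1/2}\leq\frac{Cm^2}w\leq Cmw.
\]
For the other colors $j\notin S$, we have $s_j\leq2\Lambda^2w$ and $q_{jS}\leq\min\{m,\delta_j\}$. By \eqref{e.deltaL}, their total contribution is at most
\[
 \int_0^{1/w}m^2\dd y+Cm\int_{1/w}^\infty\frac{\log(\Lambda(1+2\Lambda^2wy))}{y^2}\dd y\leq Cmw\log\Lambda.
\]

\smallskip
\noindent\emph{Step 4.} We show that $m_k\leq Cs_k^2\log^3\Lambda$, and we conclude.

We may assume that $m=m_k\geq s_k^2$. Then $w^2\leq2m$, so $E(S)\geq-Cm^{3/2}\log\Lambda$. Choose $p=\lceil C'\log^2\Lambda\rceil$, where $C'$ is a large absolute constant. If $|S|<2p$, then $m\leq2p\rho_k$, which is enough.

Otherwise, \eqref{e.gather} applies, and by the choice of $p$ its left-hand side is at least $cm^{3/2}/\log\Lambda$. By \eqref{e.nu}, we have $|S|\leq\kappa(s_k)\leq e^{\beta s_k}$. Together with \eqref{e.chiL}, this bounds the right-hand side of \eqref{e.gather} by $Cms_k\sqrt{\log\Lambda}$. The bound on $m_k$ follows.

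This bound and \eqref{e.chiL} show that $\Lambda\leq C\log^3\Lambda$. Hence $\Lambda\leq C$, and the proposition follows from Step~1, \eqref{e.chiL} and \eqref{e.EL}.
\end{proof}

\subsection{A gap in the frequencies}

\begin{proposition}\label{p.gap}
We have $c\log(D-K+2)\leq\beta\nu\leq C\log(D-K+2)$. If $K\geq1$, then $\rho_K\geq c\nu^2$.
\end{proposition}

\begin{proof}
Let $L=\beta\nu\geq1$. Since $D-K\leq\kappa(\nu)\leq e^L$, the first inequality holds. We will choose a small absolute constant $\theta\in(0,1)$, and then a large absolute constant $L_0$. If $L\leq L_0$, the two other claims are immediate, because $\rho_K\geq\beta^{-2}=\nu^2/L^2$. Assume that $L>L_0$, so that $\kappa(\nu)=e^L$.

Let $S=\{d:\rho_d\leq\theta\nu^2\}$, let $m$ be its mass, and let $\bar\rho=m/|S|$. By Proposition~\ref{p.bootstrap}, the colors with $\rho_d\leq\nu^2$ have total mass at most $C\nu^2$. So at most $C/\theta$ of them lie outside $S$. For $L_0$ large, this gives
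\[
 |S|\geq e^L/2,\qquad m\leq C\nu^2,\qquad\bar\rho\leq C\nu^2e^{-L}.
\]
Proposition~\ref{p.bootstrap} also gives $E(S)\geq-C\nu^3$, and $\chi_d\leq C\nu(\rho_d/\nu^2)^{1/3}$ for $d\in S$. Therefore \eqref{e.spread} implies, with $C$ independent of $\theta$,
\[
 \sum_{d\in S}\Big(\rho_d\log\frac{\rho_d}{\bar\rho}-\rho_d+\bar\rho\Big)\leq CL\sum_{d\in S}\rho_d\Big(\frac{\rho_d}{\nu^2}\Big)^{1/3}+CL\nu^2e^{-L}.
\]
Every term on the left is nonnegative. Let $S'=\{d\in S:\rho_d>\nu^2e^{-L/2}\}$. A color $d\in S'$ contributes at least $L\rho_d/4$ to the left-hand side if $L_0$ is large. It contributes at most $L\rho_d/8$ to the right-hand side if $\theta$ is small. The colors of $S\setminus S'$ contribute at most $CL\nu^2e^{-L/6}$ in total to the right-hand side. Hence $\sum_{d\in S'}\rho_d\leq C\nu^2e^{-L/6}$.

For $L_0$ large, every $d\in S$ thus satisfies
\[
 \rho_d\leq C\nu^2e^{-L/6}<\nu^2/L^2=\beta^{-2}.
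\]
So $S\subseteq\{K+1,\dots,D\}$. This gives $D-K\geq e^L/2$, and $\rho_K>\theta\nu^2$ if $K\geq1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.structure}]
Part (1) follows from Proposition~\ref{p.equal}.

\smallskip
\noindent\emph{Step 1.} We show that $m_k\leq C\rho_k$ for $k\leq K$.

By Proposition~\ref{p.gap}, we have $s_k^2\leq C\rho_k$, so this follows from Proposition~\ref{p.bootstrap}. Consequently, $m_{k+1}\leq(1-C^{-1})m_k$ for $k\leq K$. For $j\leq k\leq K$, we deduce that $\rho_k\leq C(1-C^{-1})^{k-j}\rho_j$, and so
\begin{equation}\label{e.geom}
 \sum_{j\leq k}\rho_j^{-1/2}\leq C\rho_k^{-1/2}.
\end{equation}

\smallskip
\noindent\emph{Step 2.} We show that $m_{k+1}\geq c\rho_k$ for $k\leq\min\{K,D-1\}$.

We have $\chi_k\leq C\sqrt{\rho_k}$, $\inf_YG_k(Y)\leq C\rho_k$ and $1/\beta\leq\sqrt{\rho_k}$. So Proposition~\ref{p.mass} applies with $t=C\sqrt{\rho_k}$. For $j\leq k<d$, we have $s_d\leq s_j\leq C\sqrt{\rho_j}$, and Propositions~\ref{p.weak} and~\ref{p.bootstrap} give $\chi_{jd}/\rho_d\leq C\rho_j^{-1/2}$. By \eqref{e.geom}, every exponential in Proposition~\ref{p.mass} is then at most $C$. This proves the claim.

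\smallskip
\noindent\emph{Step 3.} Conclusion.

For $k<K$, the first two steps give $\rho_k\leq Cm_{k+1}\leq C\rho_{k+1}$. Since $m_1=1$, this completes part (2). If $1\leq K<D$, then $\rho_{K+1}<\beta^{-2}\leq\nu^2$. Proposition~\ref{p.gap}, Step~2 and Proposition~\ref{p.bootstrap} give
\[
 c\nu^2\leq\rho_K\leq Cm_{K+1}\leq C\nu^2.
\]
If $K=0$, then in the same way $1=m_1\leq C\nu^2$. Part (3) now follows from the estimate on $\beta\nu$ in Proposition~\ref{p.gap}.
\end{proof}

\section{Phase transitions}\label{s.transitions}

\begin{proof}[Proof of Theorem~\ref{t.K}]
If $K\geq1$, part (2) of Theorem~\ref{t.structure} gives
\[
 cK-C\leq\log(1/\rho_K)\leq CK.
\]
If $K<D$, part (3) then gives $\tau\leq CK+C$, including when $K=0$. This is the lower bound in \eqref{e.K}.

If $1\leq K\leq D/2$, part (3) gives $\rho_K\geq c(\log D/\beta)^2$, and so $K\leq C\tau+C$. If $K>D/2$, we use $\rho_K\geq\beta^{-2}$ to get
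\[
 cK-C\leq\log\beta\leq\tau+\log\log(2K),
\]
which again implies $K\leq C\tau+C$.

Suppose that $\beta\leq c'\log D$ with $c'\leq1$, and that $K\geq1$. Then $\beta\geq1$, so $D\geq e^{1/c'}$. Also $\tau=0$, so $K\leq C$. For small $c'$, we deduce that $K\leq D/2$, and then that $\rho_K\geq c/(c')^2>1$, which is absurd. Thus $K=0$, and $\rho$ is uniform by part (1).

Finally, if $\beta\geq C\log D$ with $C$ large, then $K\geq1$ by part (3), and $\rho_1\geq c$ by part (2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.transitions}]
Let $c_1$ and $C_1$ be the constants in \eqref{e.K}, and let $k_i=C_1A^i+C_1$. Choose $A>1$ so that $c_1A-C_1\geq1$ and $c_1A^{i+1}-C_1>k_i$ for every $i\geq1$. For large $D$ and $1\leq i\leq\log D/(2\log A)$, we have $k_{i+1}\leq D/2$. Fix such an $i$, and let
\[
 \mcl X=\{(\beta,\rho):\beta_i\leq\beta\leq\beta_{i+1},\ \rho\in\mcl E(\beta)\}.
\]
This set is compact, since $F_\beta(\rho)$ is jointly upper semicontinuous and $f$ is continuous. By \eqref{e.K}, we have $1\leq K\leq D/2$ on $\mcl X$. Moreover, $K\leq k_i$ when $\beta=\beta_i$, and $K>k_i$ when $\beta=\beta_{i+1}$.

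By Theorem~\ref{t.structure}, if $D_0$ is large, the ordered frequencies satisfy, everywhere on $\mcl X$,
\[
 \beta^2\rho_K\geq c\log^2D\geq2,\qquad\beta^2\rho_{K+1}\leq\frac{C\log^2D}D\leq\frac12.
\]
Hence $K$ is locally constant on $\mcl X$. It would be constant along a continuous selection $\beta\mapsto\rho(\beta)$, which contradicts its values at the endpoints. This proves (2).

The sets $\{K\leq k_i\}$ and $\{K>k_i\}$ are nonempty compact subsets of $\mcl X$. Their projections on the $\beta$-axis are closed and cover $[\beta_i,\beta_{i+1}]$. They therefore meet at some $\beta$, which is not an endpoint. At this $\beta$, there are two equilibrium profiles with different values of $K$. For each of them, the largest orbit of the stabilizer has size $D-K$, because $K\leq D/2$. This proves (1).
\end{proof}

\end{document}
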